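# Connected Division of a Graphical Cake with Envy Ratio Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide the edges of a connected graph among $n$ agents with different valuations, when the whole graph must be allocated and every share must be connected. Yuen and Suksompong left open whether envy can always be bounded by a constant factor in this model. We show that it can: every instance has an allocation in which no agent values another share at more than three times her own. A factor of $3+\epsilon$ was previously known only for stars, and no factor below $2$ is possible. We also give a polynomial-time algorithm that achieves the factor $9/2+\epsilon$ on every graph.

## 1. Introduction

Divisible networks, such as roads and cables, are modeled in fair division as *graphical cakes*: each edge of a graph is an interval, and each agent must receive a connected part of the graph. When the graph is a single edge, an envy-free division always exists (Stromquist, 1980). This fails on a star with three equal edges, where one of two identical agents must receive at least twice as much as the other. Two questions follow:

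1. What fraction of her total value can every agent be guaranteed?
2. Can envy be bounded by a factor that depends neither on the graph nor on the number of agents?

Bei and Suksompong (2021) showed that the answer to the first question is $1/(2n-1)$. Yuen and Suksompong (2023) answered the second for stars and for identical valuations, and left the general case open. We settle it here.

Our starting point is the ProBal algorithm of Ghassami, Salehkaleybar and Kiyavash (2017), which designs causal experiments on a tree. It takes the segment of largest prior probability, finds a separator whose lobes are all light, and groups the lobes into two connected segments that share the separator. Neither has more than $2/3$ of the probability. If we read the prior as a valuation common to all agents, repeating this step keeps all shares within a factor of three. The difficulty with different valuations is that a split that helps one agent can make another envious.

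**Contributions.** In Section 3, we prove that the factor $3$ survives for arbitrary valuations and arbitrary graphs (Theorem 2). This follows from a result on indivisible goods (Theorem 1): a tree of maximum degree $\Delta$ can be divided so that each bundle is covered by one vertex and $\Delta$ segments that nobody envies. In Section 4, we apply the ProBal split to the average of two agents' valuations. This gives a polynomial-time algorithm with factor $9/2+\epsilon$ (Theorem 3). We do not determine the best constant, which our results place in $[2,3]$.

**Related Work.** The closest work is that of Yuen and Suksompong (2023). For different valuations, their efficient algorithms give the factor $3+\epsilon$ on stars and additive envy $1/2$ on general graphs. The latter may leave an agent with nothing. Theorem 2 implies the existence part of both results. For identical valuations they obtain $2+\epsilon$, building on Chu et al. (2010). Elkind et al. (2021) study maximin shares of graphical cakes, and Igarashi and Zwicker (2024) study exact envy-freeness when vertices cannot be shared. For indivisible goods on a path, connected allocations that are envy-free up to one good exist (Bilò et al., 2022; Igarashi, 2023). Our discrete result is of interest when the tree branches.

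We borrow several ideas. Cutting a tree greedily from its leaves is classical (Perl and Schach, 1981), and Bouveret et al. (2017) use it in fair division. Triangulation arguments in cake cutting are described by Su (1999). Ours uses a form of Kuhn's (1960) lemma. Its counting step is inspired by the theorem of Meunier and Su (2019) in which any one agent may leave. The potential in Section 4 follows Arunachaleswaran et al. (2019), who showed that maximizing the product of values on an interval bounds envy by a factor of $4$.

## 2. Model Description

### 2.1. Preliminaries

**Definition 1.** A *graphical cake* is a finite connected graph with $m$ edges, each a copy of $[0,1]$. Each of $n\ge2$ agents has a non-atomic probability measure $\mu_i$ on it. A *share* is a connected finite union of closed intervals. An *allocation* $(A_1,\dots,A_n)$ consists of shares that cover the cake and pairwise meet in finitely many points.

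**Definition 2.** In a finite tree $T=(V,E)$, a *segment* is a nonempty connected set of vertices. The *lobes* of a vertex $v$ are the components of $T-v$.

We use three standard facts.

- **Helly property.** Pairwise intersecting segments of a finite tree have a common vertex.
- **Kuhn's triangulation.** For a positive integer $H$, the cube $[0,H]^n$ is triangulated by simplices with integer vertices $\tau^0,\dots,\tau^n$, where the differences $\tau^a-\tau^{a-1}$ are the unit vectors $e_1,\dots,e_n$ in some order.
- **Poincaré–Miranda theorem.** If $g:[0,H]^n\to\mathbb R^n$ is continuous, with $g_i=0$ on the face $x_i=0$ and $g_i=1$ on the face $x_i=H$, then $g$ attains every value in $[0,1]^n$.

### 2.2. Problem Definition

An allocation is *$\alpha$-envy-free* if

$$\mu_i(A_j)\le\alpha\,\mu_i(A_i)\qquad\text{for all } i,j.$$

We seek one constant $\alpha$ for which such an allocation always exists.

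**Remark 1.** We may assume that the cake is a tree. Fix a spanning tree, and detach one end of every other edge, making that end a new leaf. An allocation of the new cake gives an allocation of the original cake with the same values.

In the *discrete problem*, the goods are the vertices of a tree $T=(V,E)$ with $|V|\ge n$ and maximum degree at most $\Delta$, where $\Delta\ge2$. Each $\mu_i$ is a nonnegative monotone function on subsets of $V$. An allocation is a partition of $V$ into $n$ segments, called *bundles*. A segment $S$ is *unenvied* if $\mu_i(S)\le\mu_i(A_i)$ for every $i$.

## 3. Existence of a Solution

We first solve the discrete problem. Given a threshold for each agent, a greedy rule cuts the tree into segments that some agent accepts. We want thresholds at which each agent gets exactly one segment. However, lowering one threshold can shift a long chain of cuts.

We therefore pass each change through the tree one vertex at a time. A change in progress leaves behind at most one extra unenvied segment. A fixed-point argument then finds a state in which the $n$ changes in progress lie in $n$ different bundles, so each bundle absorbs at most one extra segment.

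### 3.1. Greedy Cutting

Let $Q$ be the number of segments of $T$. Agent $i$ lists them as $S_{i,1},\dots,S_{i,Q}$ in non-increasing order of value. For $t\in\{0,\dots,Q\}^n$, she *accepts* at $t$ the first $t_i$ segments on her list. A segment is *heavy* at $t$ if some agent accepts it, and *light* otherwise. If $t\le t'$, every segment that is light at $t'$ is light at $t$.

A *site* of a vertex $v$ is either a pair $(v,w)$, where $w$ is a neighbor of $v$, or the pair $(v,*)$. The *region* of $(v,w)$ is the lobe of $w$ containing $v$, and the region of $(v,*)$ is $V$. The *children* of a site $s$ of $v$ are the sites $(u,v)$ with $u$ in the region of $s$. Their regions are disjoint.

**Definition 3.** The *residual* of a site $s$ of $v$ at $t$ is

$$R(s,t)=\{v\}\cup\bigcup\{R(s',t): s'\text{ is a child of }s\text{ and }R(s',t)\text{ is light at }t\}.$$

If $R(s,t)$ is heavy at $t$, then $s$ makes the *offer* $(R(s,t),i)$. Here $i$ is the first accepting agent in a fixed priority order associated with $v$. We fix distinct vertices $z_1,\dots,z_n$ and put agent $i$ first in the order at $z_i$.

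The following properties are immediate from the recursion.

- **(R1)** $R(s,t)$ is a segment within the region of $s$. It consists of $v$ and at most $\Delta-1$ light segments, or at most $\Delta$ if $s=(v,*)$.
- **(R2)** The residual and offer of $s$ depend only on who accepts the segments contained in its region.
- **(R3)** If a site $s'$ of $u$ is a proper descendant of $s$ and $u\in R(s,t)$, then $R(s',t)$ is light at $t$ and is contained in $R(s,t)$.

**Lemma 1.** *Let $t'=t+e_i$. For every site $s$, the symmetric difference of $R(s,t)$ and $R(s,t')$ is either empty or a segment that is light at $t$.*

*Proof.* Define the *carry* of a site to be its residual if that is light, and $\emptyset$ otherwise. We prove the claim for residuals and carries together, by induction on the size of the region.

The newly accepted segment lies in the region of at most one child of $s$. By (R2), the other children have the same carries at $t$ and $t'$. Hence the two residuals of $s$ are equal, or differ exactly as the two carries of that child do.

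Now consider the carries of $s$. If both residuals are heavy, the carries are equal. If both are light, the carries differ as the residuals do. Otherwise, the carries differ by the one light residual. It is light at $t$ or at $t'$, and therefore at $t$. ∎

### 3.2. Changing the Thresholds Gradually

Greedy cutting leaves a remainder at the root, so we also let the root move. A *position* is a vertex or an edge of $T$. Joining each edge to its endpoints makes the positions into a tree of diameter less than $L=2|V|$.

A position $\rho$ orients $T$. The *root vertices* are $\rho$ itself if it is a vertex, and its two endpoints if it is an edge. Root vertices have no parent, and the parent of any other vertex is its neighbor toward $\rho$. Each vertex $v$ uses one site $s_\rho(v)$. This site is $(v,*)$ if $\rho=v$, and it is $(v,w)$ if $w$ is the parent of $v$ or $\rho=vw$. Its region, which we call the region of $v$, consists of $v$ and its descendants. Moving $\rho$ between a vertex $u$ and an incident edge changes only the site used by $u$.

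For $k\in\{0,\dots,Q-1\}^n$, define an edge $h(k)$ as follows. If some site $(p,q)$ with $q\ne*$ has a region that is heavy at $k$, choose one with the smallest such region and set $h(k)=pq$. Otherwise, choose any edge.

**Lemma 2.** *There is a map $r$ from $\{0,\dots,L(Q-1)\}^n$ to positions such that $r(Lk)=h(k)$ for all $k$, and $r(\sigma)$, $r(\sigma+e_i)$ are always equal or adjacent.*

*Proof.* The prescribed values satisfy $\operatorname{dist}(r(\sigma),r(\sigma'))\le\|\sigma-\sigma'\|_1$, by the choice of $L$. We extend the map one point at a time, keeping this inequality. For a new point $\sigma$, take the ball of radius $\|\sigma-\sigma'\|_1$ around each value $r(\sigma')$ already defined. These balls intersect pairwise by the triangle inequality. The Helly property gives a common position, which we take as $r(\sigma)$. ∎

List all the sites as $s_1,\dots,s_M$, with children before parents. Each agent has a clock of $H=QM+(Q-1)L$ ticks. It consists of $Q$ blocks of $M$ *update ticks*, with $L$ *travel ticks* between consecutive blocks. The $j$th tick of each update block is addressed to $s_j$.

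A *state* is a vector $\tau\in\{0,\dots,H\}^n$. Among the first $\tau_i$ ticks of agent $i$, let $t_i^s$ be the number addressed to $s$, and let $\sigma_i$ be the number of travel ticks. The position in this state is $\rho=r(\sigma)$. The *view* of a vertex $v$ is the vector $t^s$, where $s=s_\rho(v)$. The view of a descendant is coordinatewise at least that of its ancestor.

**Definition 4.** In a given state, let $R(v)$ be the residual of the site of $v$, with the whole recursion evaluated at the view of $v$. Call $v$ a *head* if its site makes an offer at this view. The offer is *valid* if $R(v)$ contains no other head. Let $P(\tau)$ be the set of valid offers. An agent is *served* if one of them is made to her.

**Lemma 3.**

*(a) The segments of the valid offers are pairwise disjoint.*

*(b) If $\tau$ and $\tau'$ differ by one tick, at most one vertex $v$ changes its site or view. The segment of every offer in $P(\tau)\setminus P(\tau')$ contains $v$.*

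*(c) Agent $i$ is unserved when $\tau_i=0$ and served when $\tau_i=H$.*

*Proof.* (a) Suppose that $R(x)$ and $R(y)$ share a vertex, for distinct heads $x,y$. Both heads lie on the upward path from that vertex. The lower head then belongs to the segment of the higher head, whose offer is invalid.

(b) An update tick changes one vector $t^s$ and leaves $\rho$ fixed. A travel tick changes no vector $t^s$ and moves $\rho$ by at most one step. This proves the first statement. Every vertex other than $v$ behaves identically in the two states. An offer can therefore be lost only if $v$ made it, or if $v$ becomes a head inside its segment.

(c) If $\tau_i=0$, agent $i$ accepts nothing in any view. If $\tau_i=H$, she accepts everything in every view. All residuals are then singletons, and $(\{z_i\},i)$ is a valid offer. ∎

**Lemma 4.** *There is a state $\tau$, with position $\rho$, in which each agent $i$ has exactly one valid offer $(C_i,i)$. Moreover, we can choose for each agent $i$ a vertex $v_i$ and a* critical tick*, which is either her latest tick or her next tick, such that:*

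*(a) Each of $C_1,\dots,C_n$ contains $v_i$ for exactly one $i$.*

*(b) If the critical tick of $i$ belongs to update block $b$, then it is addressed to $s_\rho(v_i)$, and $S_{i,b}$ lies in the region of $v_i$.*

*(c) If some critical ticks are travel ticks, then $v_i$ is a root vertex for one of them.*

*Proof.* Let $g_i$ be the indicator that agent $i$ is served, extended affinely over Kuhn's triangulation. By Lemma 3(c) and the Poincaré–Miranda theorem, some point has $g_i=1-1/(2n)$ for all $i$. Let $\tau^0,\dots,\tau^n$ be a simplex containing this point, and regard its barycentric coordinates as a probability distribution. Each agent is unserved with probability $1/(2n)$. Hence each agent is unserved in one of these states, and, by the union bound, all agents are served in one of them. Call the latter state $\tau$.

Direct the $n$ steps of the path $\tau^0,\dots,\tau^n$ away from $\tau$. Every offer in $P(\tau)$ is lost in some step, since its recipient is unserved somewhere on the path. By Lemma 3(a,b), each step loses at most one offer. Since $|P(\tau)|\ge n$, there are exactly $n$ offers, and each step loses a different one.

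Exactly one step uses the clock of agent $i$. Let its tick be her critical tick, and let $v_i$ be the vertex given by Lemma 3(b) for this step. This proves (a). In particular, the vertices $v_i$ are distinct.

For (b), the step changes the valid offers, so its tick is addressed to the site that $v_i$ is then using. By (R2), the region of that site contains $S_{i,b}$. No other step changes the site of $v_i$, so this site is $s_\rho(v_i)$.

For (c), take the first travel step met when walking from $\tau$ in one of the two directions. It starts at position $\rho$, so the vertex whose site it changes is a root vertex. ∎

### 3.3. Completing the Allocation

Fix the state of Lemma 4. Let $k_i$ be the number of update blocks completed before the critical tick of agent $i$. In every view, coordinate $i$ is $k_i$ or $k_i+1$, and it is always $k_i$ if her critical tick is a travel tick.

Call a set *small* if it is empty or is a segment that is light at $k$. The segment $C_i$ is among the first $k_i+1$ on agent $i$'s list, while no small set is among the first $k_i$. Therefore

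$$\mu_i(S)\le\mu_i(C_i)\qquad\text{for every small set }S\text{ and every agent }i.\tag{1}$$

Let $F$ consist of the vertices $v_i$ whose critical ticks are update ticks. Define

$$t^-(v)=k+\sum_{\substack{v_i\in F\\ v_i\text{ a proper ancestor of }v}}e_i,\qquad
t^+(v)=\begin{cases}t^-(v)+e_i&\text{if }v=v_i\in F,\\ t^-(v)&\text{if }v\notin F,\end{cases}$$

and write $R^\pm(v)=R(s_\rho(v),t^\pm(v))$. If $u$ is a child of $v$, then $t^-(u)=t^+(v)$.

The residual $R(v)$, and whether $v$ is a head, are the same as if the view of $v$ were one of $t^-(v)$ and $t^+(v)$. To see this, consider $v_i\in F\setminus\{v\}$. By Lemma 4(b) and the order of the sites, coordinate $i$ of the view of $v$ is $k_i+1$ if $v_i$ is an ancestor of $v$, and $k_i$ if it is a descendant. Otherwise the two regions are disjoint, and this coordinate is irrelevant by Lemma 4(b) and (R2).

By Lemma 1, each $f\in F$ has a small set $D_f$ with

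$$R^+(f)\subseteq R^-(f)\cup D_f.\tag{2}$$

We also need the following observation.

**(∗)** *Suppose that $u\in R(x)\setminus\{x\}$ and that the path from the parent of $u$ to $x$ avoids $F$. Then $R^-(u)$ is light at $t^-(u)$ and is contained in $R^-(x)$.*

Indeed, $R(x)=R^-(x)$ and $t^-(x)=t^-(u)$, so this is (R3).

Define $W(v)$ recursively as $\{v\}$ together with $W(u)$ for every child $u$ that is not a head. The sets $W(x)$, where $x$ is a head or a root vertex, partition $V$ into segments, which we call *cells*. The segment of a valid offer at $x$ lies in $W(x)$, and we call such a cell *owned*. By Lemma 4(a), each owned cell contains exactly one $v_i$, and the other cells contain none.

**Lemma 5.** *If $u$ is not a head, then $R^-(u)$ is light at $t^-(u)$. Moreover, for every vertex $v$,*

$$W(v)\subseteq R^-(v)\cup\bigcup_{f\in F\cap W(v)}D_f.\tag{3}$$

*Proof.* The first statement is immediate if $u\notin F$. If $u\in F$, then $u$ lies in the segment $R(x)$ of a valid offer, with $x\ne u$. That segment contains no other vertex of $F$, so (∗) applies.

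We prove (3) by induction from the leaves. If $u$ is a child of $v$ and is not a head, then $R^-(u)$ is light at $t^-(u)=t^+(v)$. Hence $R^-(u)\subseteq R^+(v)$. By induction, $W(v)$ is covered by $R^+(v)$ and the sets $D_f$ with $f\in F\cap W(v)$, $f\ne v$. If $v\notin F$, then $R^+(v)=R^-(v)$. Otherwise, apply (2). ∎

**Theorem 1.** *Every instance of the discrete problem has an allocation in which each bundle is covered by one of its vertices and at most $\Delta$ unenvied segments.*

*Proof.* Give agent $i$ the cell containing $C_i$. By (1) and monotonicity, it suffices to attach the remaining cells so that each bundle is covered by one vertex and at most $\Delta$ small sets.

First, let $x$ be a head whose offer is invalid. The cell $W(x)$ avoids $F$. Among the other heads in $R(x)$, choose $f$ nearest to $x$. The parent of $f$ lies in $W(x)$. By (∗), $R^-(f)$ is light at $t^-(f)$ and is contained in $R^-(x)$. Since $f$ is nevertheless a head, we have $f\in F$, so $W(f)$ is owned. Attach $W(x)$ to $W(f)$. By (3),

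$$W(x)\cup W(f)\subseteq R^-(x)\cup D_f.$$

Different cells $W(x)$ are attached to different owned cells, because $f$ has only one parent.

After these attachments, a bundle with highest vertex $x$ is covered by $R^-(x)$ and at most one small set. By (R1), it has the required cover unless $x=\rho$. The only cells still unallocated are those of root vertices $z$ that are not heads. Such a cell avoids $F$, so by Lemma 5 it lies in the small set $R^-(z)$. We distinguish two cases.

*Case 1: some critical tick is a travel tick.* By Lemma 4(c), some root vertex $p$ is the vertex $v_i$ of such a tick. Then $W(p)$ is owned, avoids $F$, and has had nothing attached to it. By (3), it lies in $R^-(p)$.

If $\rho=p$, this bundle is covered by $p$ and at most $\Delta$ small sets, and no cell is left. If $\rho=pq$, it is covered by $p$ and at most $\Delta-1$ small sets, so we can attach $W(q)$ to it if that cell is unallocated.

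*Case 2: all critical ticks are update ticks.* Then $\sigma=Lk$, so $\rho=h(k)$ is an edge $pq$. If this edge was chosen arbitrarily, the regions of $p$ and $q$ are both small. They cover $V$, so any connected completion works.

Otherwise, the region of $p$ is heavy at $k$, and the regions of its children are small. We claim that the region of $p$ contains a head. Choose a lowest vertex $w$ in it whose region is heavy at the view of $w$. Such a vertex exists because $p$ qualifies. Every proper descendant of $w$ has a region that is light at its own view, and hence at the view of $w$. Thus $R(w)$ is the entire region of $w$, and $w$ is a head.

Consequently, if $W(p)$ is unallocated, we can attach it to an adjacent bundle within the region of $p$. If $W(q)$ is unallocated, we then attach it to the bundle containing $p$. That bundle is covered by $p$, the at most $\Delta-1$ small regions of its children, and, if needed, the small set $R^-(q)$. ∎

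**Corollary 1.** *If the valuations in the discrete problem are also subadditive, there are an allocation and goods $x_j\in A_j$ such that $\mu_i(A_j\setminus\{x_j\})\le\Delta\,\mu_i(A_i)$ for all $i,j$.*

The factor in Corollary 1 cannot be reduced below $\Delta-1$, as shown by two agents who value every vertex of a star with $\Delta$ leaves equally. In a graphical cake, shares may meet at a vertex, which removes the dependence on the degree.

**Theorem 2.** *Every graphical cake has a $3$-envy-free allocation.*

*Proof.* By Remark 1, assume that the cake is a tree. For $\eta>0$, subdivide its edges into at least $n$ intervals in total, each worth at most $\eta$ to every agent.

Build a tree $T$ with one vertex for each interval. For each endpoint shared by $d\ge1$ intervals, add a path of $d$ vertices of value zero, and join them one-to-one to those intervals. This tree has maximum degree at most $3$. Each of its segments corresponds to a connected subset of the cake, possibly a single point. Theorem 1 therefore gives closed connected sets that cover the cake, overlap in finitely many points, and satisfy

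$$\mu_i(A_j)\le3\mu_i(A_i)+\eta\qquad\text{for all }i,j.$$

Let $\eta\to0$. Each $A_j$ meets each edge in a closed interval or not at all. Pass to a subsequence on which the edges it meets and the vertices it contains are fixed, and all interval endpoints converge.

The limit intervals cover each edge and have disjoint interiors. The limit sets are connected, because their incidences at the vertices persist. Values converge because the measures are non-atomic. Thus $\mu_i(A_j)\le3\mu_i(A_i)$ in the limit. Summing over $j$ shows that each $A_i$ has positive value, so none is a single point. ∎

## 4. Efficient Division Algorithm

The state space in Section 3 is exponentially large. We now give an efficient algorithm with a larger constant. It uses the standard cake-cutting queries: an agent can evaluate an interval, or cut an interval at a prescribed value. We again assume that the cake is a tree.

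The first proposition is the separator step of Ghassami et al. (2017), with the weight placed on the edges.

**Proposition 1.** *Suppose that the edges of a tree have nonnegative weights of at most $1/3$ each, summing to $1$. In polynomial time, the edges can be partitioned into two subtrees with weights in $[1/3,2/3]$.*

*Proof.* Count the edge joining a vertex to a lobe as part of that lobe. Start at any vertex. If one of its lobes weighs more than $2/3$, move to the neighbor in that lobe. The lobe behind us then weighs less than $1/3+1/3$, so the walk never turns back. It ends at a vertex whose lobes all weigh at most $2/3$.

If one of these lobes weighs at least $1/3$, take it as the first subtree. Otherwise, collect lobes until their total weight first reaches $1/3$. The total is then below $2/3$. The remaining lobes form the second subtree. ∎

**Proposition 2.** *Let $B$ be a share of positive value to agents $i$ and $j$. With $O(m)$ queries, it can be divided into shares $B_i,B_j$ such that*

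$$\mu_i(B_i)\,\mu_j(B_j)\ge\tfrac29\,\mu_i(B)\,\mu_j(B).$$

*Proof.* On $B$, define the probability measure

$$\nu=\frac12\left(\frac{\mu_i}{\mu_i(B)}+\frac{\mu_j}{\mu_j(B)}\right).$$

The share $B$ consists of at most $m$ intervals. Ask each of the two agents to divide every interval into three parts of equal value. Each interval of the common refinement has $\nu$-measure at most $1/3$. Proposition 1 then gives two shares of measures $a$ and $1-a$, where $a\in[1/3,2/3]$.

Give the first share to the agent whose normalized value for it is larger. Her normalized value is at least $a$, and the other agent's normalized value for the second share is at least $1-a$. Finally, $a(1-a)\ge2/9$. ∎

We denote the output $(B_i,B_j)$ by $\mathrm{Split}(B,i,j)$.

> **Algorithm 1: Pairwise Balancing**
>
> **Input:** A tree cake, valuations $\mu_1,\dots,\mu_n$, and $\epsilon\in(0,1]$.
>
> 1. Let $A_1$ be the whole cake.
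> 2. For $i=2,\dots,n$, choose $j<i$ maximizing $\mu_i(A_j)$, and set $(A_i,A_j)=\mathrm{Split}(A_j,i,j)$.
> 3. While some $i,j$ satisfy $\mu_i(A_j)>(9/2+\epsilon)\,\mu_i(A_i)$:
>    - Set $B=A_i$.
>    - Set $(A_i,A_j)=\mathrm{Split}(A_j,i,j)$.
>    - Add $B$ to any current share that it touches.
>
> **Output:** $(A_1,\dots,A_n)$.

### 4.1. Analysis

**Theorem 3.** *Algorithm 1 returns a $(9/2+\epsilon)$-envy-free allocation. It uses $O(\epsilon^{-1}mn^2\log n)$ queries and time polynomial in $n$, $m$ and $1/\epsilon$.*

*Proof.* Since the cake is connected, the released share $B$ always touches another share. Hence every round ends with an allocation, and the stopping condition gives the envy bound.

Let $\Pi$ be the product of $\mu_i(A_i)$ over the agents who hold a share. Initially $\Pi=1$. In step 2, the chosen share is worth at least $1/n$ to the new agent. By Proposition 2, step 2 therefore ends with

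$$\Pi\ge\left(\frac{2}{9n}\right)^{n-1}.$$

In a round of step 3, the split multiplies $\Pi$ by at least

$$\frac29\cdot\frac{\mu_i(A_j)}{\mu_i(A_i)}>1+\frac{2\epsilon}{9},$$

where the values are those before the round. Adding $B$ to a share cannot decrease $\Pi$. Thus $\Pi$ stays positive, and every call to Split satisfies the hypothesis of Proposition 2. Since $\Pi\le1$, there are $O(\epsilon^{-1}n\log n)$ rounds.

Each round changes at most three shares, each consisting of at most $m$ intervals. Splitting and updating all values takes $O(mn)$ queries and polynomial time. ∎

## 5. Conclusion

We showed that a constant bound on envy is compatible with allocating an entire network in connected shares, for any number of agents with different valuations. The factor $3$ is always attainable, and $9/2+\epsilon$ is attainable in polynomial time. Two questions remain: the exact constant in $[2,3]$, and whether the factor $3+\epsilon$ can be achieved efficiently on every graph.

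## References

Arunachaleswaran, E. R., Barman, S., Kumar, R., and Rathi, N. Fair and efficient cake division with connected pieces. *WINE*, 2019.

Bei, X. and Suksompong, W. Dividing a graphical cake. *AAAI*, 2021. arXiv:1910.14129.

Bilò, V., Caragiannis, I., Flammini, M., Igarashi, A., Monaco, G., Peters, D., Vinci, C., and Zwicker, W. S. Almost envy-free allocations with connected bundles. *Games and Economic Behavior*, 2022.

Bouveret, S., Cechlárová, K., Elkind, E., Igarashi, A., and Peters, D. Fair division of a graph. *IJCAI*, 2017.

Chu, A.-C., Wu, B. Y., Wang, H.-L., and Chao, K.-M. A tight bound on the min-ratio edge-partitioning problem of a tree. *Discrete Applied Mathematics*, 2010.

Elkind, E., Segal-Halevi, E., and Suksompong, W. Graphical cake cutting via maximin share. *IJCAI*, 2021.

Ghassami, A., Salehkaleybar, S., and Kiyavash, N. Optimal experiment design for causal discovery from fixed number of experiments. arXiv:1702.08567, 2017.

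Igarashi, A. How to cut a discrete cake fairly. *AAAI*, 2023.

Igarashi, A. and Zwicker, W. S. Fair division of graphs and of tangled cakes. *Mathematical Programming*, 2024.

Kuhn, H. W. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 1960.

Meunier, F. and Su, F. E. Multilabeled versions of Sperner's and Fan's lemmas and applications. *SIAM Journal on Applied Algebra and Geometry*, 2019.

Perl, Y. and Schach, S. R. Max-min tree partitioning. *Journal of the ACM*, 1981.

Stromquist, W. How to cut a cake fairly. *American Mathematical Monthly*, 1980.

Su, F. E. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly*, 1999.

Yuen, S. M. and Suksompong, W. Approximate envy-freeness in graphical cake cutting. *IJCAI*, 2023. arXiv:2304.11659.
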